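# Generalization on Manifolds: A Short Proof of the RSAM Bound from One Extremal Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Sharpness-Aware Minimization (RSAM) rests on a theorem that bounds the population loss by the worst training loss over a neighborhood on the parameter manifold, plus an error governed by the intrinsic dimension. In this work, we give a short, self-contained proof of that theorem. We select two parameters at which the generalization gap attains its $1/2$-Hölder constant. The triangle inequality shows that all nearby pairs have a large difference quotient, and one application of Markov's inequality limits how large it can be. The argument uses no nets, chaining, symmetrization, PAC-Bayes inequality, or retraction estimate. It gives explicit constants, holds for all parameters and radii simultaneously, and removes the curvature term, the $\log n$ term, and one assumption of the original proof.

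## 1 Introduction

Constraints such as orthogonality confine the parameters of a model to a $d$-dimensional manifold $\mathcal M\subset\mathbb R^k$. One then hopes that generalization is governed by $d$ rather than $k$. The main theorem of Truong et al. (2023) expresses this as follows: for small $\rho>0$, with probability at least $1-\delta$ over a sample $\mathcal S$ of size $n$,

$$
\mathcal L_{\mathcal D}(\theta)\le \max_{\theta'\in\mathcal B_\theta(\rho;\mathcal M)}\mathcal L_{\mathcal S}(\theta')+\mathcal O\left(C_{\mathcal M}\rho^2+\sqrt{\frac{d+\log\frac n\delta}{n-1}}\right).\tag{1}
$$

Here $\mathcal B_\theta(\rho;\mathcal M)$ is a neighborhood of $\theta$ defined by a retraction, and $C_{\mathcal M}>0$ bounds the second-order error of that retraction.

Since $\theta$ belongs to its own neighborhood, it suffices to bound $\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}$ uniformly on $\mathcal M$. The challenge is the form of the error. A union bound over one net produces $d\log n$ or $d\log(1/\rho)$, whereas Eq. (1) has no such factor on $d$. The standard remedy is chaining, which controls the gap at every scale and sums the results.

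We instead let the gap select a single scale, namely the distance between two points that maximize its Hölder quotient. Our contributions are the following:

- We prove Eq. (1) from one extremal pair and one exponential moment. The entire proof is Appendix A.1, and the only probability results it quotes are Tonelli's theorem and Markov's inequality.
- The same proof gives a stronger, explicit inequality, which also covers the later group-invariant version of the theorem.

## 2 Related Works

### 2.1 Sharpness-Aware Minimization

Foret et al. (2021) derived the Euclidean sharpness bound from the PAC-Bayes inequality of McAllester (1999). Truong et al. (2023) carry this approach to manifolds. They place Gaussians on the tangent spaces at the points of a net, truncate them by a chi-square estimate, and return to the manifold with a retraction estimate. Both proofs assume that Gaussian perturbation does not decrease the population loss. Truong et al. (2025) state an extension to losses that are invariant under a group action.

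### 2.2 Uniform Convergence

The rate $\sqrt{d/n}$ for Lipschitz parametric classes is classical. It follows from the chaining bound of Dudley (1967); see Vershynin (2018, Chapter 8). Our contribution is a proof, and we claim no novelty for the rate.

The closest earlier work is that of Garsia, Rodemich and Rumsey (1970), who bound the oscillation of a function by a double integral of its difference quotients. Talagrand (1990) and Bednorz (2006) develop such bounds on metric spaces. Our Proposition 1 is an inequality of this type. Those works treat much more general situations, using sequences of points or balls at shrinking scales, which we replace with one maximization.

The other ingredients also have precedents. Selecting a pair that nearly attains a Hölder seminorm is familiar from elliptic regularity (Simon, 1997). Absorbing an error into half of the maximum is the idea behind the net bound for operator norms (Vershynin, 2018, Section 4.4). Integrating an exponential moment before applying Markov's inequality is the usual opening of a PAC-Bayes proof (Catoni, 2007). We are not aware of an earlier proof of the uniform bound that combines them in this way.

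## 3 The RSAM Bound from One Extremal Pair

### 3.1 Formulations and Notations

Let $\mathcal M\subset\mathbb R^k$ be a compact smooth submanifold of dimension $d\ge1$. We write $\operatorname{dist}$ for its geodesic distance; everything below also holds with the Euclidean distance. All balls are closed. For a retraction $R$, set

$$
\mathcal B_\theta(\rho;\mathcal M)=\{R_\theta(\epsilon):\epsilon\in\mathcal T_\theta\mathcal M,\ \|\epsilon\|_2\le\rho\}.
$$

We use only the identity $R_\theta(0)=\theta$, which is part of the definition of a retraction.

The sample $\mathcal S=(z_1,\dots,z_n)$, with $n\ge2$, consists of independent data/label pairs drawn from $\mathcal D$. For $z=(\mathbf x,\mathbf y)$, write $\ell_\theta(z)=\ell(f_\theta(\mathbf x),\mathbf y)$, a measurable function of $z$, and put

$$
\mathcal L_{\mathcal D}(\theta)=\mathbb E\,\ell_\theta(z),\qquad \mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(z_i).
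$$

The loss takes values in $[0,1]$ and is $K$-Lipschitz in $\theta$, where we may take $K\ge1$.

These are the hypotheses of Truong et al. (2023, Appendix A.1.3). Compactness and the Lipschitz condition are explicit there. Note that $\mathcal L_{\mathcal S}$ is $K$-Lipschitz for every sample exactly when the per-sample loss is. The range $[0,1]$ is implicit in their PAC-Bayes and truncation steps, and Section 5.2 shows that it cannot simply be dropped.

The geometry enters only through the volume of balls.

**Definition 1** (Volume bound). *For $A,q\ge1$, we say that $\mathcal M$ has an $(A,q)$-volume bound if some Borel probability measure $\mu$ on $\mathcal M$ gives every ball of radius $r\in(0,1]$ mass at least $(r/A)^q$.*

### 3.2 Our Theory Development

We now state the main result, which is proved in Appendix A.1.3.

**Theorem 1.** *The manifold $\mathcal M$ has an $(A,d)$-volume bound for some $A$ depending only on $\mathcal M$. Given any $(A,q)$-volume bound and any $\delta\in(0,1]$, with probability at least $1-\delta$,*

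$$
\max_{\theta\in\mathcal M}\big|\mathcal L_{\mathcal D}(\theta)-\mathcal L_{\mathcal S}(\theta)\big|\le5\sqrt{\frac{q\log(32KA)+\log\frac1\delta}{n}}.\tag{2}
$$

*In particular, taking $q=d$, on the same event we have, for every $\theta\in\mathcal M$ and every $\rho>0$,*

$$
\mathcal L_{\mathcal D}(\theta)\le\max_{\theta'\in\mathcal B_\theta(\rho;\mathcal M)}\mathcal L_{\mathcal S}(\theta')+5\sqrt{\log(32KA)}\,\sqrt{\frac{d+\log\frac n\delta}{n-1}}.\tag{3}
$$

Eq. (3) implies Eq. (1) because $C_{\mathcal M}\rho^2\ge0$. It applies to a parameter and a radius chosen after seeing the data.

**Remark 1.** *The $\mathcal O$ in the original proof hides $K$ and the constant $A_0\ge1$ in the estimate that $\mathcal M$ has $\varepsilon$-nets of size at most $(A_0/\varepsilon)^d$ for $\varepsilon\le1$. Our bound requires no further geometric quantity. That estimate yields a $(2A_0,d+1)$-volume bound (Appendix A.2.1), so Eq. (2) gives Eq. (1) with a constant depending only on $KA_0$.*

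### 3.3 The Argument

The proof has a deterministic part and a probabilistic part. The first says that an exponential average of difference quotients controls the oscillation of a function.

**Proposition 1.** *Let $(T,D)$ be a compact metric space of diameter $1$, and let $q>0$ and $\Lambda\ge e^2$. Let $\nu$ be a Borel probability measure that gives every ball of radius $r/16$ mass at least $(r/\Lambda)^q$, for all $r\in(0,1]$. For a Lipschitz function $F:T\to\mathbb R$, put*

$$
Q(u,v)=\frac{F(u)-F(v)}{D(u,v)}\quad(u\neq v),\qquad Q(u,u)=0.
$$

*If $\iint e^{\lambda Q}\,d\nu\,d\nu\le e^w$ for some $\lambda>0$ and $w\ge0$, then*

$$
\max F-\min F\le\frac{9}{4\lambda}\,(w+2q\log\Lambda).
$$

The idea is to maximize with $\sqrt D$ in the denominator but to integrate with $D$. If the maximizing pair is at distance $r$, this mismatch gains a factor $r^{-1/2}$ in the exponent. Restricting the integral to nearby pairs costs only a power of $r$, which the gain outweighs. The proof is in Appendix A.1.1.

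When $F$ is the generalization gap, each $Q(u,v)$ is a centered average of bounded independent variables. Its exponential moment is controlled by the following standard fact, reproved in Appendix A.1.2.

**Proposition 2** (Hoeffding, 1963). *If $X_1,\dots,X_n$ are i.i.d. with values in $[-1,1]$, then for every $\lambda>0$,*

$$
\mathbb E\exp\Big(\lambda\Big(\mathbb EX_1-\frac1n\sum_{i=1}^nX_i\Big)\Big)\le e^{\lambda^2/(2n)}.
$$

## 4 Applications to Orthogonal and Group-Invariant Models

### 4.1 Stiefel Manifolds

The RSAM experiments use $\mathrm{St}(p,m)=\{\mathbf X\in\mathbb R^{m\times p}:\mathbf X^\top\mathbf X=\mathbf I_p\}$, which has dimension $d=mp-p(p+1)/2$. For $1\le p\le m$ and $m\ge2$, it has a $(3\sqrt p,4d)$-volume bound in the Frobenius distance (Appendix A.2.2). If the loss is $K$-Lipschitz in that distance, Theorem 1 gives, with probability at least $1-\delta$,

$$
\max_{\theta\in\mathrm{St}(p,m)}\big|\mathcal L_{\mathcal D}(\theta)-\mathcal L_{\mathcal S}(\theta)\big|\le5\sqrt{\frac{4d\log(96K\sqrt p)+\log\frac1\delta}{n}}.
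$$

### 4.2 Group-Invariant Losses

Suppose that a group $G$ acts on $\mathcal M$ and that $\ell_{g\cdot\theta}=\ell_\theta$. Truong et al. (2025, Theorem 1) state Eq. (1) with the first term on the right replaced by

$$
\min_{g\in G}\ \max_{\theta'\in\mathcal B_{g\cdot\theta}(\rho;\mathcal M)}\mathcal L_{\mathcal S}(\theta').
$$

To obtain this version, apply Eq. (3) at $g\cdot\theta$, use $\mathcal L_{\mathcal D}(g\cdot\theta)=\mathcal L_{\mathcal D}(\theta)$, and take the infimum over $g$.

## 5 Comparisons

### 5.1 Extremal Pair vs. Existing Proofs

Table 1 lists what each argument has to construct. For chaining we take the most economical form, which applies Hoeffding's inequality directly to the links and needs no symmetrization.

| Proof | Construction | Events controlled | Error, for fixed $K$, geometry constants and $\delta$ |
|---|---|---|---|
| Truong et al. (2023) | $\varepsilon$-net, tangent Gaussians, retraction estimate | One PAC-Bayes event per net point | $(\varepsilon+\rho)^2+\varepsilon+\sqrt{(d\log(1/\varepsilon)+\log n)/n}$ |
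| One net | $\varepsilon$-net | One per net point | $\varepsilon+\sqrt{d\log(1/\varepsilon)/n}$ |
| Chaining | Nets at all scales, links between them, telescoping sum | One per link, with failure probabilities allocated across scales | $\sqrt{d/n}$ |
| **This work** | One measure, one maximizing pair | **One** | $\sqrt{d/n}$ |

**Table 1:** Ingredients and resulting error terms, for small $\varepsilon$.

The one-net argument is short, but it proves less. With $\varepsilon=\rho^2$, its constant in Eq. (1) diverges as $\rho\to0$. With $\varepsilon=n^{-1/2}$, it gives $d\log n$ in place of $d+\log n$. Our argument reaches the conclusion of chaining without a hierarchy of approximations, a union bound, or a sum over scales.

### 5.2 Role of the Assumptions

**Boundedness.** Take a loss that ignores $\theta$, equals $n^2$ with probability $n^{-2}$, and vanishes otherwise. Then $\mathcal L_{\mathcal D}\equiv1$, while $\mathcal L_{\mathcal S}\equiv0$ with probability at least $1-1/n$. Hence the Lipschitz condition alone cannot give Eq. (1) with a distribution-free constant.

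**Dependence on the manifold.** Let $z$ be uniform on $\{1,\dots,2n\}$. On a sufficiently long circle, place an arc of length $2$ for each $n$-element subset $I$, with the arcs at mutual distance at least $1$. Let $\ell_\theta(z)$ be the distance from $\theta$ to the union of the arcs with $z\in I$, capped at $1$.

Every sample is contained in some $I$, and on the corresponding arc $\mathcal L_{\mathcal S}=0$ and $\mathcal L_{\mathcal D}=1/2$. At the midpoint of this arc, with the exponential retraction and $\rho\le1$, the error in Eq. (1) must therefore be at least $1/2$. Yet $d=K=1$, and we may take $C_{\mathcal M}\le1$. Letting $n\to\infty$ and $\rho\to0$ shows that the constant in Eq. (1) must depend on the size of $\mathcal M$, as ours does through $A$.

## 6 Conclusion

We have proved the RSAM generalization theorem by examining one extremal pair of parameters and bounding one integral. The resulting inequality is explicit, is uniform in the parameter and the radius, and needs no assumption on Gaussian perturbations. The proof also shows that the dependence on the intrinsic dimension comes from the volume of balls and holds without the sharpness term. Explaining the empirical benefit of minimizing sharpness on manifolds will therefore require a bound of a different kind.

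# A Appendix

## A.1 All Proofs

### A.1.1 Proof of Proposition 1

Since $F$ is Lipschitz, the quotient $|F(u)-F(v)|/\sqrt{D(u,v)}$ extends continuously by zero to the diagonal. It therefore attains a maximum $H$. Choose $a\ne b$ with

$$
F(a)-F(b)=H\sqrt r,\qquad r=D(a,b)\in(0,1].
$$

If $D(u,a)\le r/16$ and $D(v,b)\le r/16$, then $0<D(u,v)\le9r/8$. By the definition of $H$,

$$
F(u)-F(v)\ge H\sqrt r-2H\sqrt{r/16}=\tfrac12H\sqrt r.
$$

Thus $Q\ge4H/(9\sqrt r)$ on the product of these two balls, and

$$
e^w\ge\iint e^{\lambda Q}\,d\nu\,d\nu\ge\Big(\frac r\Lambda\Big)^{2q}\exp\Big(\frac{4\lambda H}{9\sqrt r}\Big).
$$

Taking logarithms gives

$$
\frac{4\lambda H}{9}\le\sqrt r\,w+2q\sqrt r\log\frac\Lambda r\le w+2q\log\Lambda.
$$

The last step holds because $\sqrt r\log(\Lambda/r)$ has derivative $(\log(\Lambda/r)-2)/(2\sqrt r)\ge0$ on $(0,1]$. Finally, $\max F-\min F\le H$ because $D\le1$. $\square$

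### A.1.2 Proof of Proposition 2

Let $\psi(t)=\log\mathbb Ee^{t(\mathbb EX_1-X_1)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(t)$ is the variance of $X_1$ under the probability law with density proportional to $e^{-tX_1}$. It is at most $1$ because $|X_1|\le1$. Hence $\psi(t)\le t^2/2$. By independence, the expectation in the statement equals $e^{n\psi(\lambda/n)}\le e^{\lambda^2/(2n)}$. $\square$

### A.1.3 Proof of Theorem 1

We begin with the first assertion of the theorem.

**Lemma 1.** *The manifold $\mathcal M$ has an $(A,d)$-volume bound for some $A\ge1$.*

*Proof.* By compactness, $\mathcal M$ is covered by finitely many closed coordinate cubes $\varphi_1,\dots,\varphi_N:[0,1]^d\to\mathcal M$. Their derivatives are bounded, so $\operatorname{dist}(\varphi_j(s),\varphi_j(t))\le L\|s-t\|_\infty$ for some $L\ge1$. Let $\mu$ be the average of the $N$ images of Lebesgue measure. A ball of radius $r\le1$ about $\varphi_j(s)$ contains the image of a subcube of side $r/L$ containing $s$. Its mass is therefore at least $(r/L)^d/N$. Take $A=LN^{1/d}$. $\square$

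*Proof of Eqs. (2) and (3).* Adjoin to $\mathcal M$ a reference point $*$ with loss $\ell_*\equiv0$. Make $T=\mathcal M\cup\{*\}$ a compact metric space of diameter $1$ by setting

$$
D(\theta,\theta')=\min\{1,K\operatorname{dist}(\theta,\theta')\},\qquad D(\theta,*)=1.
$$

Then $|\ell_u(z)-\ell_v(z)|\le D(u,v)$ for all $u,v\in T$. Hence $F=\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}$ is $2$-Lipschitz on $T$, and $F(*)=0$. Being continuous on $T$ and measurable in $\mathcal S$, it is jointly measurable.

Let $\nu$ be the average of $\mu$ and the point mass at $*$, and put $\Lambda=32KA$. For $r\in(0,1]$, every $D$-ball of radius $r/16$ has mass at least $\frac12\big(r/(16KA)\big)^q\ge(r/\Lambda)^q$, as Proposition 1 requires.

For fixed $u\ne v$, apply Proposition 2 to $X_i=(\ell_u(z_i)-\ell_v(z_i))/D(u,v)$. This gives $\mathbb Ee^{\lambda Q(u,v)}\le e^{\lambda^2/(2n)}$, which also holds for $u=v$. By Tonelli's theorem and Markov's inequality, for any fixed $\lambda>0$, with probability at least $1-\delta$,

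$$
\iint e^{\lambda Q}\,d\nu\,d\nu\le\exp\Big(\frac{\lambda^2}{2n}+\log\frac1\delta\Big).
$$

Put $\Gamma=2q\log\Lambda+\log\frac1\delta$ and choose $\lambda=\sqrt{2n\Gamma}$, which does not depend on the sample. On the event above, Proposition 1 gives, for every $\theta\in\mathcal M$,

$$
|F(\theta)|=|F(\theta)-F(*)|\le\frac9{4\lambda}\Big(\frac{\lambda^2}{2n}+\Gamma\Big)=\frac94\sqrt{\frac{2\Gamma}n}\le5\sqrt{\frac{q\log\Lambda+\log\frac1\delta}{n}}.
$$

This is Eq. (2). Eq. (3) follows on taking $q=d$, since $\log\Lambda\ge1$ and $\theta=R_\theta(0)\in\mathcal B_\theta(\rho;\mathcal M)$. $\square$

## A.2 Additional Computations

These computations support Remark 1 and Section 4.1. They are not used in the proof of Theorem 1.

### A.2.1 From Covering Numbers to a Volume Bound

For $j\ge1$, let $\mu_j$ be uniform on a $2^{-j}$-net with at most $(2^jA_0)^d$ points, and put $\mu=\sum_{j\ge1}2^{-j}\mu_j$. Given $r\in(0,1]$, choose $j\ge1$ with $r/2\le2^{-j}\le r$. Every ball of radius $r$ contains a point of the $j$-th net, so its mass is at least

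$$
2^{-j}(2^jA_0)^{-d}\ge\Big(\frac r{2A_0}\Big)^{d+1}.
$$

### A.2.2 The Stiefel Manifold

For $r\in(0,1]$, take a maximal subset of $\mathrm{St}(p,m)$ whose pairwise Frobenius distances exceed $r$. The ambient balls of radius $r/2$ about its points are disjoint and lie in the ball of radius $\sqrt p+r/2$ about the origin. The subset therefore has at most $(1+2\sqrt p/r)^{mp}\le(3\sqrt p/r)^{mp}$ points.

By maximality, the balls of radius $r$ about these points cover the manifold. The group $O(m)$ acts transitively by isometries, so under the invariant probability measure all balls of radius $r$ have the same mass. This mass is at least $(r/(3\sqrt p))^{mp}$. Since $d\ge p(m-1)/2\ge mp/4$, we obtain a $(3\sqrt p,4d)$-volume bound.
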